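# LINEAR LOG-SNR IS ASYMPTOTICALLY MINIMAX FOR THE OUTPUT ERROR OF DDPMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise schedules for diffusion models are usually justified by minimizing an upper bound on the sampling error. We optimize the error itself: the KL divergence between the early-stopped data law and the law of the generated sample. We assume exact posterior moments, exact initialization, and fixed dimension. The log-SNR range $\Lambda$ tends to infinity with $\Lambda\le T^{1/300}$, where $T$ is the number of steps; this includes the usual scaling $\Lambda\asymp\log T$.

Over all data laws with a finite second moment, the schedule that is linear in log-SNR has worst-case error $(c_\star+o(1))\Lambda^5/T^4$ for the best Gaussian reverse kernels, and $(c_\star+o(1))\Lambda^3/T^2$ for the standard DDPM sampler. The constant $c_\star>0$ depends on the sampler and the dimension. No schedule improves this constant, even one tuned to the data law, and every schedule attaining it has asymptotically equal log-SNR increments on average. The proof rests on a leading-order formula for the output error that is uniform over data laws. We also show that self-similar laws on the unit ball come arbitrarily close to the worst case.

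## 1 INTRODUCTION

A denoising diffusion probabilistic model (DDPM; Ho et al., 2020) replaces each true reverse transition by a Gaussian. This causes an error even after perfect training, and the size of the error depends on the noise schedule. Anonymous (2027) asks which schedule minimizes the KL divergence between the data and the output. That paper bounds the output divergence by a divergence between paths, bounds the latter step by step, and shows that linear log-SNR minimizes the final bound.

This leaves open whether linear log-SNR is optimal for the output error. The bound has order $T^{-2}$, while the error turns out to be $O(T^{-4})$. Moreover, the output error is not a sum of nonnegative costs. Each step perturbs the output density by a signed function, so a well-tuned schedule might make the perturbations cancel. We analyze these interactions and answer the question in the asymptotic minimax sense.

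**Problem Setup.** Let $X\sim\mu$ in $\mathbb R^d$ have a finite second moment, and let $B$ be an independent Brownian motion. At log-SNR $\lambda$, put

$$\sigma_\lambda=e^{-\lambda/2},\qquad Z_\lambda=\sigma_\lambda B_{e^\lambda},\qquad Y_\lambda=X+\sigma_\lambda Z_\lambda .$$

This is the DDPM forward process divided by $\sqrt{\bar\alpha_t}$. Write $P_\lambda$ for the law of $Y_\lambda$ and $p_\lambda$ for its density. For $b=a+s>a$,

$$Y_b=e^{-s}Y_a+(1-e^{-s})X+\sigma_b\sqrt{1-e^{-s}}\;W,\tag{1}$$

where $W$ is standard Gaussian and independent of $(X,Y_a)$.

Let $m_a=\mathbb E[X\mid Y_a]$ and $\Gamma_a=\sigma_a^{-2}\mathrm{Cov}(X\mid Y_a)$. We study three samplers. Each replaces $X$ in (1) by a draw from $\mathcal N(m_a,\sigma_a^2\widehat\Gamma_a)$, which matches the first $r$ posterior moments.

| Sampler | $\widehat\Gamma$ | Order $r$ |
|---|---|---|
| DDPM with variance $\tilde\beta_t$ | $0$ | 1 |
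| Best diagonal Gaussian kernel ($d\ge2$) | $\mathrm{diag}\,\Gamma$ | 1 |
| Best Gaussian kernel | $\Gamma$ | 2 |

As in Anonymous (2027), the two endpoints are fixed. After rescaling the data, a *schedule* is a sequence $\boldsymbol\lambda$ with $0=\lambda_0\le\dots\le\lambda_T=\Lambda$. Its increments are $s_j=\lambda_j-\lambda_{j-1}$. The *linear log-SNR schedule* $\boldsymbol\lambda^{\rm lin}$ has $s_j=\bar s:=\Lambda/T$.

Start the sampler from $P_0$, let $\widetilde P_\Lambda$ be its output law, and define the *output error*

$$D(\mu,\boldsymbol\lambda):=D_{\rm KL}(P_\Lambda\,\|\,\widetilde P_\Lambda).$$

We thus set aside the initialization error and the final step to zero noise. Neither can be bounded uniformly over $\mu$. Our question is:

*Which schedule minimizes the output error when nothing is assumed about the data?*

The dimension is fixed throughout. Unless stated otherwise, limits are taken in the regime

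$$\Lambda\to\infty,\qquad \Lambda\le T^{1/300}.\tag{2}$$

We have not optimized the exponent.

**Our Contributions.**

- **The output error to leading order.** For schedules with small increments, we show that $D$ is a quadratic form in the numbers $s_j^{r+1}$, up to a remainder that is uniform in $\mu$ (Theorem 1). For each data law, the asymptotically best schedule with increments $O(\bar s)$ is then given by a convex program (Corollary 2).
- **Minimax optimality, including the constant.** In regime (2), Theorem 3 gives
$$\sup_\mu\inf_{\boldsymbol\lambda}D(\mu,\boldsymbol\lambda)\;\sim\;\inf_{\boldsymbol\lambda}\sup_\mu D(\mu,\boldsymbol\lambda)\;\sim\;\sup_\mu D(\mu,\boldsymbol\lambda^{\rm lin})\;\sim\;c_\star\frac{\Lambda^{2r+1}}{T^{2r}} .$$
The infima run over all schedules. The theorem also quantifies the loss from unequal increments.
- **Self-similar data.** For each separated, non-lattice self-similar law, linear log-SNR is optimal up to $o(\Lambda^{2r+1}/T^{2r})$ among schedules with increments $O(\bar s)$ (Theorem 2). These laws approach the worst-case constant (Proposition 2).

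**Paper Structure.** Section 2 defines the influence of one step on the output. Section 3 derives the leading-order formula, Section 4 applies it to self-similar data, and Section 5 solves the minimax problem. Supporting proofs are in Appendix A.

### 1.1 Related Work

Lu et al. (2022) use grids that are uniform in log-SNR. Aghapour et al. (2026) and Anonymous (2027) derive such grids by minimizing upper bounds. Kong et al. (2026) and Wainwright (2026) optimize data-dependent bounds. Optimal Gaussian covariances are studied by Bao et al. (2022), and Akhtar et al. (2026) show that covariance matching gives path KL of order $T^{-2}$.

For the output of the standard sampler, Li & Yan (2025) prove a total variation bound $\widetilde O(d/T)$. Jain & Zhang (2025) and Jiao et al. (2025) prove KL bounds $\widetilde O(d^2/T^2)$. The latter also give a Gaussian lower bound for a restricted class of schedules, and leave arbitrary schedules open. These works track the dependence on $d$, which we do not. Our results instead identify the optimal schedule through matching leading constants.

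Small-step expansions of marginal errors go back to Talay & Tubaro (1990) and Bally & Talay (1996). Hurault et al. (2026) use such expansions to tune diffusion samplers under regularity conditions, and Sun et al. (2026) optimize the leading KL term for Gaussian data. Our expansion needs no regularity of the data.

We borrow three ideas. Averaging a one-step likelihood ratio over the noisier state is used by Li & Yan (2025). Averaging over a symmetry group to build a least favorable prior is the Hunt–Stein method (Lehmann & Romano, 2005, Chapter 8). Applying renewal theory to self-similar sets is due to Lalley (1988).

## 2 THE INFLUENCE OF ONE STEP

Constants $c,C>0$ depend only on $d$ and on any displayed subscripts. Expectations and the norms $\|\cdot\|_k$ refer to the true process.

### 2.1 Influence functions

A *moment polynomial* is a polynomial, with coefficients independent of $\mu$ and $\lambda$, in the conditional moments

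$$\mathbb E[Z_\lambda^\alpha\mid Y_\lambda=y]=\frac{\int\zeta^\alpha e^{-|\zeta|^2/2}\mu(dx)}{\int e^{-|\zeta|^2/2}\mu(dx)},\qquad \zeta=\frac{y-x}{\sigma_\lambda}.\tag{3}$$

Differentiating (3) shows that this class is closed under $\sigma_\lambda\partial_{y_i}$ and $\partial_\lambda$. It contains the entries of $\sigma_\lambda\nabla\log p_\lambda$. By conditional Jensen, every moment polynomial evaluated at $Y_\lambda$ has all its $L^k$ norms bounded uniformly in $\mu$ and $\lambda$.

Let $\kappa_\lambda$ be the conditional third central moment of $X/\sigma_\lambda$ given $Y_\lambda$. The first moment that the sampler gets wrong has error

$$\mathsf E_\lambda=\widehat\Gamma_\lambda-\Gamma_\lambda\quad(r=1),\qquad \mathsf E_\lambda=-\kappa_\lambda\quad(r=2).$$

Define the moment polynomial

$$\phi_\lambda:=\frac{(-\sigma_\lambda)^{r+1}}{(r+1)!\,p_\lambda}\sum_{i_0,\dots,i_r}\partial_{i_0}\cdots\partial_{i_r}\big(p_\lambda\,\mathsf E_\lambda^{i_0\dots i_r}\big).\tag{4}$$

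We will see that a step of length $s$ multiplies the density by approximately $1+s^{r+1}\phi_\lambda$. The influence of this perturbation at a later level $b$, and at zero noise, is described by

$$\Phi^b_\lambda:=\mathbb E[\phi_\lambda(Y_\lambda)\mid Y_b],\qquad \Phi_\lambda:=\mathbb E[\phi_\lambda(Y_\lambda)\mid X].$$

Two steps interact through the kernel

$$K_\mu(a,b):=\mathbb E[\Phi_a\Phi_b].$$

We write $\Phi_{\mu,\lambda}$ when the data law needs to be displayed. The kernel is positive semidefinite, and it vanishes when $\mu$ is a point mass. Translating the data leaves it unchanged. Multiplying the data by $e^{u/2}$ replaces it by $K_\mu(a+u,b+u)$.

**Proposition 1** (Decorrelation across scales)**.** *For every $\mu$ and all $a\le b$,*

$$\|\Phi_a^b-\Phi_a\|_2\le Ce^{-(b-a)/2},\qquad |K_\mu(a,b)|\le Ce^{-(b-a)/2},\qquad \|\Phi_b-\Phi_a\|_2\le C(b-a).$$

*Proof.* The Markov property gives $\Phi_a^b=\mathbb E[\phi_a(Y_a)\mid X,Z_b]$. Given $X$, the standard Gaussian vectors $Z_a,Z_b$ have correlation $e^{-(b-a)/2}$. Conditioning on $Z_b$ therefore contracts every nonconstant Hermite component by at least this factor. This proves the first bound.

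Next,

$$K_\mu(a,b)=\mathbb E[(\Phi_a-\Phi_a^b)\phi_b(Y_b)]+\mathbb E[\phi_a(Y_a)\phi_b(Y_b)].$$

The first term is controlled by the first bound. In the second, $Y_a-Y_b$ is independent of $Y_b$, and we integrate by parts in $Y_b$. All intermediate integrands are products of moment polynomials, and hence integrable. The result is

$$\frac{(\sigma_b/\sigma_a)^{r+1}}{(r+1)!}\,\mathbb E\big\langle \mathsf E_b(Y_b),\,\sigma_a^{r+1}\nabla^{r+1}\phi_a(Y_a)\big\rangle=O(e^{-(r+1)(b-a)/2}).$$

Finally, for a fixed standard Gaussian $Z$, the derivative of $\phi_\lambda(X+\sigma_\lambda Z)$ in $\lambda$ is $\partial_\lambda\phi_\lambda-\frac12Z\cdot\sigma_\lambda\nabla\phi_\lambda$. It is bounded in $L^2$, which gives the third bound. □

**Lemma 1** (Stability; proof in Appendix A.1)**.**

*(a) Let $\mu=\sum_iw_i\mu_i$, and let $\iota$ be the label of the component that produced $X$. If $\iota$ can be estimated from $Y_\lambda$ with error probability $\varepsilon$, then $\|\Phi_{\mu,\lambda}-\Phi_{\mu_\iota,\lambda}\|_2\le C\varepsilon^{1/8}$. In particular, this norm is at most $Ce^{-\lambda}/\delta^2$ if the supports are $\delta$-separated.*

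*(b) If $X\sim\mu$ and $X'\sim\mu'$ satisfy $|X-X'|\le\varepsilon$ almost surely, then $\|\Phi_{\mu,\lambda}(X)-\Phi_{\mu',\lambda}(X')\|_2\le C\varepsilon e^{\lambda/2}$.*

### 2.2 The worst-case constant

Let

$$F(N):=\sup_\mu\Big\|\int_0^N\Phi_{\mu,\lambda}\,d\lambda\Big\|_2^2 .$$

Proposition 1 and rescaling give $F(N)\le CN$ and $F(N+N')\le F(N)+F(N')+C$. By Fekete's lemma, the limit

$$c_\star:=\lim_{N\to\infty}\frac{F(N)}{2N}\tag{5}$$

exists and is finite. We prove in Section 4 that it is positive.

## 3 THE OUTPUT ERROR TO LEADING ORDER

### 3.1 The one-step expansion

For a step from $a$ to $b=a+s$, let $\ell=\ell(Y_a,Y_b)$ be the sampler's transition density divided by the true one. Then $\mathbb E[\ell\mid Y_a]=1$. The output error is governed by the other conditional mean, $\mathbb E[\ell\mid Y_b]$. We truncate $\ell$ to obtain estimates that are uniform in $\mu$.

**Lemma 2** (One-step likelihood ratio; proof in Appendix A.2)**.** *There is $C_0=C_0(d)$ with the following property. If $M\ge C_0$ and $0<s\le M^{-C_0}$, there is an event $G$, determined by $(Y_a,Y_b)$, such that $\bar\ell:=\ell\mathbf 1_G$ satisfies, for every integer $k\ge2$:*

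*(a) $\mathbb E[\ell-\bar\ell]\le Ce^{-M}$ and $\|(\log\ell)_-\|_2\le C$;*

*(b) $\mathbb E[\bar\ell^{\,k}\mid Y_a]\le1+C_k(M^Cs^2+e^{-M})$ almost surely;*

*(c) $\big\|\mathbb E[\bar\ell\mid Y_b]-1-s^{r+1}\phi_b(Y_b)\big\|_k\le C_k\big(M^Cs^{r+3/2}+e^{-M/(2k)}\big)$.*

### 3.2 The expansion along the chain

For a given schedule, write $S:=\sum_js_j^{r+1}$.

**Theorem 1** (Leading-order output error)**.** *Suppose that $T\ge T_0(d)$, $1\le\Lambda\le T^{1/24}$, and $\max_js_j\le T^{-1/12}$. Then, for every $\mu$,*

$$\bigg|D(\mu,\boldsymbol\lambda)-\frac12\Big\|\sum_{j=1}^Ts_j^{r+1}\Phi^\Lambda_{\lambda_j}\Big\|_2^2\bigg|\le T^{-1/200}S^2.\tag{6}$$

*Proof.* Discard steps of length zero and take $M=\log^2T$. Call a quantity *negligible* if it is $O(T^{-n})$ for every $n$, uniformly in $\mu$ and $\boldsymbol\lambda$. The hypotheses give

$$T^{-2}\le S\le\sum_js_j^2\le T^{-1/24}.$$

*Products of likelihood ratios.* Let $\ell_j,\bar\ell_j$ belong to step $j$, and put $L_j=\prod_{i>j}\bar\ell_i$. By Lemma 2(b) and the Markov property, any product of consecutive $\bar\ell_i$ has $k$-th moment at most $1+C_kM^CT^{-1/24}$. Also,

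$$1-\mathbb EL_j=\sum_{i>j}\mathbb E\Big[\bar\ell_{j+1}\cdots\bar\ell_{i-1}\;\mathbb E[\ell_i-\bar\ell_i\mid Y_{\lambda_{i-1}}]\Big].$$

The inner conditional expectation lies in $[0,1]$ and has mean at most $Ce^{-M}$. By Cauchy–Schwarz, $1-\mathbb EL_j$ is negligible. Hence $\|L_j-1\|_2^2\le CM^CT^{-1/24}$. The inequality $\|f\|_4^4\le\|f\|_2\|f\|_6^3$ now gives

$$\|L_j-1\|_4\le CM^CT^{-1/192}.\tag{7}$$

*The output density ratio.* Put

$$R=\frac{d\widetilde P_\Lambda}{dP_\Lambda}(Y_\Lambda)=\mathbb E\Big[\prod_j\ell_j\,\Big|\,Y_\Lambda\Big],\qquad \bar R=\mathbb E[L_0\mid Y_\Lambda].$$

Then $R\ge\bar R$, and $\mathbb E[R-\bar R]$ is negligible. We have $L_0-1=\sum_j(\bar\ell_j-1)L_j$, where $L_j$ depends only on $Y_{\lambda_j},\dots,Y_{\lambda_T}$. Conditioning on these variables gives

$$\bar R-1=\sum_j\mathbb E\Big[\big(\mathbb E[\bar\ell_j\mid Y_{\lambda_j}]-1\big)L_j\,\Big|\,Y_\Lambda\Big].$$

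By Lemma 2(c), Hölder's inequality and (7),

$$\|\bar R-1\|_k\le C_kS,\qquad\Big\|\bar R-1-\sum_js_j^{r+1}\Phi^\Lambda_{\lambda_j}\Big\|_2\le CM^CT^{-1/192}S.\tag{8}$$

*From the density ratio to KL.* We have $D=\mathbb E[R-1-\log R]$. Let

$$A=\{|\bar R-1|\le1/4,\ R-\bar R\le e^{-M/4}\}.$$

Markov's inequality and (8), with $k$ arbitrarily large, show that $\mathbb P(A^c)$ is negligible. Conditional Jensen and Lemma 2(a) give $\|(\log R)_-\|_2\le CT$. Thus $A^c$ contributes negligibly both to $D$ and to $\|\bar R-1\|_2^2$. On $A$,

$$R-1-\log R=\tfrac12(\bar R-1)^2+O(|\bar R-1|^3+e^{-M/4}).$$

Therefore $D=\frac12\|\bar R-1\|_2^2+O(S^3)$, and (8) gives (6). □

A *shape* is a $C^2$ bijection $\varphi$ of $[0,1]$ with $\varphi'>0$. It defines the schedule $\lambda^\varphi_j=\Lambda\varphi(j/T)$.

**Corollary 1** (Long log-SNR ranges)**.** *In regime (2), the following hold uniformly in $\mu$.*

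*(a) Uniformly over schedules with $\max_js_j\le T^{-1/12}$,*
$$D(\mu,\boldsymbol\lambda)\ge\frac12\Big\|\sum_js_j^{r+1}\Phi_{\lambda_j}\Big\|_2^2-o(S^2/\Lambda).$$

*(b) For a fixed shape $\varphi$, with $h=(\varphi'\circ\varphi^{-1})^r$,*
$$D(\mu,\boldsymbol\lambda^\varphi)=\bar s^{\,2r}\bigg(\frac12\Big\|\int_0^\Lambda h(\lambda/\Lambda)\Phi_\lambda\,d\lambda\Big\|_2^2+o(\Lambda)\bigg).$$

*Proof.* The remainder in (6) is $o(S^2/\Lambda)$. Part (a) follows from Jensen's inequality and $\mathbb E[\Phi_\lambda^\Lambda\mid X]=\Phi_\lambda$.

For (b), use Proposition 1. Replacing $\Phi^\Lambda$ by $\Phi$ changes the sum in (6) by $O(\bar s^{\,r})$ in $L^2$. Replacing the Riemann sum by the integral changes it by $O(\Lambda\bar s^{\,r+1})=o(\bar s^{\,r})$. The integral has norm $O(\sqrt\Lambda)$, so both changes are absorbed in the stated error. □

### 3.3 The best schedule for a given law

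**Corollary 2** (A convex program)**.** *Fix $\mu$, $\Lambda\ge1$ and $H\ge1$. Then*

$$\lim_{T\to\infty}\bar s^{\,-2r}\inf_{\max_js_j\le H\bar s}D(\mu,\boldsymbol\lambda)=\inf\bigg\{\frac12\Big\|\int_0^\Lambda v(\lambda)\Phi_\lambda^\Lambda\,d\lambda\Big\|_2^2:\ 0<v\le H^r,\ \int_0^\Lambda v^{-1/r}\le\Lambda\bigg\}.$$

*Proof.* A schedule defines a feasible $v$ by setting $v=(s_j/\bar s)^r$ on $(\lambda_{j-1},\lambda_j]$. The process $\phi_\lambda(Y_\lambda)$ has continuous paths and bounded moments, so $\Phi^\Lambda_\lambda$ is continuous in $L^2$. By Theorem 1, $\bar s^{-2r}D$ equals the objective at $v$ up to a uniform $o(1)$.

Conversely, periodic mollification of $v^{-1/r}$ preserves both constraints and approximates $v$ in $L^1$. We may therefore assume that $v$ is continuous. Cut $[0,\Lambda]$ into intervals of mass $\bar s$ under $v^{-1/r}d\lambda$, allowing the last to be smaller. This gives at most $T$ steps of length at most $H\bar s$, whose associated functions converge to $v$ in $L^1$. □

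## 4 APPLICATION TO SELF-SIMILAR DATA

Call a compactly supported law $\mu$ *admissible self-similar* if $\mu=\sum_{i=1}^nw_i\mu_i$, with $n\ge2$ and $w_i>0$, where:

- $\mu_i$ is the law of $x_i+\rho_iX$, for $X\sim\mu$ and some $\rho_i\in(0,1)$;
- the supports of the $\mu_i$ are disjoint;
- the numbers $l_i=2\log(1/\rho_i)$ do not all lie in one discrete subgroup of $\mathbb R$.

Write $\bar l=\sum_iw_il_i$. We use the key renewal theorem in the following form (Falconer, 1997, Chapter 7). Suppose $f$ is bounded and continuous, vanishes at $-\infty$, and satisfies $f(a)=\sum_iw_if(a-l_i)+z(a)$, with $z$ continuous and exponentially decaying at $\pm\infty$. Then $f(a)\to\bar l^{-1}\int z$ as $a\to\infty$.

**Theorem 2** (Self-similar data)**.** *For each admissible self-similar law $\mu$ there is $c_\mu\in[0,c_\star]$ such that, in regime (2) and for every fixed $H\ge1$, both $D(\mu,\boldsymbol\lambda^{\rm lin})$ and $\inf_{\max_js_j\le H\bar s}D(\mu,\boldsymbol\lambda)$ equal*

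$$(c_\mu+o(1))\,\frac{\Lambda^{2r+1}}{T^{2r}}.$$

*Proof.* Define

$$z(a,b):=K_\mu(a,b)-\sum_iw_iK_{\mu_i}(a,b)=K_\mu(a,b)-\sum_iw_iK_\mu(a-l_i,b-l_i).$$

This function decays exponentially in three directions:

- as $|a-b|\to\infty$, by Proposition 1;
- as $\min(a,b)\to\infty$, by Lemma 1(a);
- as $\min(a,b)\to-\infty$, by Lemma 1(b), comparing each law with a point mass.

The last comparison also shows that $K_\mu(a,a+v)\to0$ as $a\to-\infty$. The renewal theorem therefore gives a limit $\bar K_\mu(v)=\lim_{a\to\infty}K_\mu(a,a+v)$ for every $v$. Set

$$c_\mu:=\frac12\int_{\mathbb R}\bar K_\mu(v)\,dv=\frac1{2\bar l}\iint_{\mathbb R^2}z(a,b)\,da\,db.\tag{9}$$

Let $\Psi=\int_0^\Lambda\Phi_\lambda\,d\lambda$. The quantity $\mathbb E[\Phi_a\Psi]$ is bounded. By dominated convergence, it equals $2c_\mu+o(1)$ uniformly for $\sqrt\Lambda\le a\le\Lambda-\sqrt\Lambda$. Thus $\|\Psi\|_2^2=(2c_\mu+o(1))\Lambda$. This shows that $0\le c_\mu\le c_\star$, and Corollary 1(b) gives the claim for $\boldsymbol\lambda^{\rm lin}$.

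For the lower bound we may assume $c_\mu>0$. If $\max_js_j\le H\bar s$, then

$$\mathbb E\Big[\Psi\sum_js_j^{r+1}\Phi_{\lambda_j}\Big]=2c_\mu S+o(\Lambda\bar s^{\,r}).$$

Jensen's inequality gives $S\ge\Lambda\bar s^{\,r}$. Cauchy–Schwarz and Corollary 1(a) finish the proof. □

**Proposition 2** (Self-similar laws approach the worst case; proof in Appendix A.3)**.** *We have $c_\star>0$. Moreover, $c_\star$ is the supremum of $c_\mu$ over admissible self-similar laws on the unit ball.*

## 5 SCHEDULE OPTIMIZATION

We now allow every schedule, including those with long steps and those chosen with knowledge of $\mu$. We first construct a prior on data laws that treats all scales alike. We then add laws that detect long steps, and finally replace the prior by a single law.

**Lemma 3** (A scale-stationary prior)**.** *There is a continuous positive semidefinite function $\bar K$ with $|\bar K(v)|\le Ce^{-|v|/2}$ and $\int\bar K=2c_\star$ that has the following property. For every $\Lambda>0$, there is a finitely supported prior $\pi$ on data laws such that*

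$$\big|\mathbb E_{\mu\sim\pi}K_\mu(a,b)-\bar K(a-b)\big|\le\Lambda^{-2}\qquad\text{for all }a,b\in[0,\Lambda].$$

*Proof.* Choose $\mu_N$ within $1$ of the supremum defining $F(N)$, and set

$$\bar K_N(a,b)=\frac1N\int_0^NK_{\mu_N}(a+u,b+u)\,du.$$

By Proposition 1, these kernels are uniformly Lipschitz and bounded by $Ce^{-|a-b|/2}$. A subsequence converges locally uniformly. Shifting both arguments by a fixed amount changes $\bar K_N$ by $O(1/N)$, so the limit has the form $\bar K(a-b)$.

We have $\int\bar K_N(0,v)\,dv=(F(N)+O(1))/N$, so dominated convergence gives $\int\bar K=2c_\star$. Finally, each shifted kernel belongs to a rescaling of $\mu_N$. Take $N$ large and approximate the integral over $u$ by a Riemann sum. □

**Lemma 4** (Long steps are detectable; proof in Appendix A.4)**.** *Fix any $T$, $\Lambda$, $u\in\mathbb R$ and $\delta\in(0,1]$. There is a law $\mu$ such that $D(\mu,\boldsymbol\lambda)\ge c\delta^{12}$ for every schedule that has a step of length at least $\delta$ starting in $[u,u+1]$.*

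**Lemma 5** (From a prior to one law; proof in Appendix A.5)**.** *Fix $T$ and $\Lambda$. Let $\pi$ be a finitely supported prior, and let $g$ be a continuous function of the schedule. If $\mathbb E_{\mu\sim\pi}D(\mu,\boldsymbol\lambda)>g(\boldsymbol\lambda)$ for all $\boldsymbol\lambda$, then some single law $\mu$ satisfies $D(\mu,\boldsymbol\lambda)>g(\boldsymbol\lambda)$ for all $\boldsymbol\lambda$.*

We measure departure from equal increments by

$$\Delta(\boldsymbol\lambda):=\frac1\Lambda\sum_{j=1}^T|s_j-\bar s|\in[0,2].$$

**Theorem 3** (Minimax schedule)**.** *Fix $d$ and one of the three samplers. In regime (2), the following hold.*

*(i) For every fixed shape $\varphi$,*
$$\sup_\mu D(\mu,\boldsymbol\lambda^\varphi)=(c_\star+o(1))\,\frac{\Lambda^{2r+1}}{T^{2r}}\int_0^1\varphi'(x)^{2r+1}dx.$$
*For linear log-SNR, the integral equals one.*

*(ii) There is a law $\mu$, depending on $T$ and $\Lambda$, such that every schedule satisfies*
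$$D(\mu,\boldsymbol\lambda)\ge(c_\star-o(1))\,\big(1+\Delta(\boldsymbol\lambda)^2\big)^2\,\frac{\Lambda^{2r+1}}{T^{2r}},\tag{10}$$
*where $o(1)$ does not depend on the schedule.*

*Consequently, linear log-SNR is asymptotically minimax, even against schedules that depend on the data law. Every asymptotically minimax sequence of schedules has $\Delta\to0$.*

*Proof.* (i) By Corollary 1(b), we must estimate the supremum over $\mu$ of

$$\iint_{[0,\Lambda]^2}h(a/\Lambda)\,h(b/\Lambda)\,K_\mu(a,b)\,da\,db.\tag{11}$$

Split $[0,\Lambda]$ into $n=\lceil\sqrt\Lambda\rceil$ equal blocks. By Proposition 1, pairs from different blocks contribute $O(n)$. Freezing $h$ on each block changes the remaining terms by $O(\Lambda/n)$. A block with frozen value $h_i$ contributes at most $h_i^2F(\Lambda/n)$. Hence (11) is at most $(2c_\star+o(1))\Lambda\int_0^1h^2$.

Its average under the prior of Lemma 3 is $2c_\star\Lambda\int_0^1h^2+O(1)$, which gives the matching lower bound. A change of variables gives $\int_0^1h^2=\int_0^1(\varphi')^{2r+1}$.

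(ii) *Schedules with short steps.* Suppose $\max_js_j\le T^{-1/12}$. Let $\omega=\sum_js_j^{r+1}\delta_{\lambda_j}$, and let $\chi$ be Lebesgue measure on $[-\sqrt\Lambda,\Lambda+\sqrt\Lambda]$. The bilinear form

$$\langle\omega,\chi\rangle=\iint\bar K(a-b)\,\omega(da)\,\chi(db)$$

is positive semidefinite. The exponential decay of $\bar K$ gives

$$\langle\omega,\chi\rangle=(2c_\star+o(1))S,\qquad\langle\chi,\chi\rangle=(2c_\star+o(1))\Lambda.$$

By Cauchy–Schwarz, $\langle\omega,\omega\rangle\ge(2c_\star-o(1))S^2/\Lambda$. This is the step that rules out cancellation. Lemma 3 and Corollary 1(a) now give

$$\mathbb E_{\mu\sim\pi}D(\mu,\boldsymbol\lambda)\ge(c_\star-o(1))\,S^2/\Lambda.$$

For $x\ge0$ and $r\in\{1,2\}$, we have $x^{r+1}\ge1+(r+1)(x-1)+(x-1)^2$. Averaging over $x=s_j/\bar s$ yields $S\ge\Lambda\bar s^{\,r}(1+\Delta^2)$. Thus (10) holds on average under $\pi$.

*Schedules with a long step.* For each $u=0,1,\dots,\lfloor\Lambda\rfloor$, take the law from Lemma 4 with $\delta=T^{-1/12}$. Give each of these laws weight $\Lambda^{-2}$, and give $\pi$ the remaining weight $1-o(1)$. The preceding bound is preserved. A schedule with a step longer than $T^{-1/12}$ has average error at least $c/(\Lambda^2T)$. In regime (2), this eventually exceeds the right side of (10).

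*A single law.* Enlarge the $o(1)$ term to make the inequality strict, and apply Lemma 5. □

**Remark 1** (The linear and cosine schedules)**.** *In the usual DDPM indexing, the increment adjacent to the data end is $\log\big(1+\beta_2/((1-\beta_2)\beta_1)\big)$. It is at least $\log2$ whenever $\beta_2\ge\beta_1$. This holds for the linear-$\beta$ schedule of Ho et al. (2020) and the cosine schedule of Nichol & Dhariwal (2021). By Lemma 4, their worst-case errors at the early-stopping level stay bounded away from zero as $T\to\infty$. With their standard scalings, $\Lambda\asymp\log T$. The linear log-SNR schedules with the same endpoints, which Anonymous (2027) compares with them experimentally, therefore have worst-case error $\Theta(T^{-2r}\log^{2r+1}T)$.*

## 6 CONCLUSION

To leading order, the output error of a DDPM is a quadratic form whose interactions decay exponentially in log-SNR. A particular data law may reward tuning, and Corollary 2 gives the relevant objective. In the worst case, tuning gives no leading-order gain: linear log-SNR attains the minimax constant, and self-similar data nearly realize it.

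These results concern fixed dimension, exact posterior moments, exact initialization, and early stopping. We have not evaluated $c_\star$ or its growth with $d$. Extending Theorem 3 beyond regime (2), to all sequences with $\Lambda\to\infty$ and $\Lambda/T\to0$, remains open.

## REFERENCES

A. Aghapour, E. Bayraktar, and Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.

M. S. Akhtar, A. El Gadarri, V. F. Farias, and A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.

Anonymous. Optimizing noise schedules in denoising diffusion probabilistic models. Under review at ICLR, 2027.

V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations II: Convergence rate of the density. *Monte Carlo Methods and Applications*, 2, 1996.

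F. Bao, C. Li, J. Sun, J. Zhu, and B. Zhang. Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. *ICML*, 2022.

K. Falconer. *Techniques in Fractal Geometry*. Wiley, 1997.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

S. Hurault, T. Moreau, and G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.

N. Jain and T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv preprint, 2025.

Y. Jiao, Y. Zhou, and G. Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025.

S. T. Kong, W. Wang, and R. Srikant. Noise schedule design for diffusion models: An optimal control perspective. arXiv:2605.21911, 2026.

S. P. Lalley. The packing and covering functions of some self-similar fractals. *Indiana University Mathematics Journal*, 37, 1988.

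E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, 3rd edition, 2005.

G. Li and Y. Yan. O(d/T) convergence theory for diffusion probabilistic models under minimal assumptions. *JMLR*, 26, 2025.

C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li, and J. Zhu. DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps. *NeurIPS*, 2022.

A. Nichol and P. Dhariwal. Improved denoising diffusion probabilistic models. *ICML*, 2021.

Q. Sun, H. V. Poor, and W. Zhang. A Gaussian perspective for distributional discrepancy in generative diffusion models. arXiv:2601.13602, 2026.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8, 1990.

M. J. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.

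## A PROOFS OF RESULTS FROM THE MAIN TEXT

### A.1 Proof of Lemma 1

(a) Let $\iota'$ be a conditionally independent copy of $\iota$ given $Y_\lambda$. Then $\mathbb P(\iota\ne\iota')\le2\varepsilon$. For $g(Y_\lambda,\iota)=\mathbb E[Z_\lambda^\alpha\mid Y_\lambda,\iota]$, Jensen's and Hölder's inequalities give

$$\big\|g-\mathbb E[Z_\lambda^\alpha\mid Y_\lambda]\big\|_4\le\|g(Y_\lambda,\iota)-g(Y_\lambda,\iota')\|_4\le C_\alpha\varepsilon^{1/8}.$$

Replace the factors in each monomial of $\phi_\lambda$ one at a time. By Hölder's inequality, the two versions of $\phi_\lambda(Y_\lambda)$ differ by at most $C\varepsilon^{1/8}$ in $L^2$. Now condition on $(X,\iota)$.

For separated supports, choosing the nearest support gives $\varepsilon\le\mathbb P(\sigma_\lambda|Z_\lambda|\ge\delta/2)\le C(\sigma_\lambda/\delta)^{16}$.

(b) For $t\in[0,1]$, put $X^t=X+t(X'-X)$ and $Y^t=X^t+\sigma_\lambda Z$. Write (3) for the law of $X^t$, at the point $Y^t$, as an integral over an independent copy of $(X,X')$. In this integral, $|\partial_t\zeta|\le2\varepsilon/\sigma_\lambda$. Hence

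$$\big|\partial_t\,\mathbb E[Z^\alpha\mid Y^t]\big|\le C_\alpha\frac{\varepsilon}{\sigma_\lambda}\big(1+\mathbb E[|Z|^{|\alpha|+1}\mid Y^t]\big).$$

The $t$-derivative of any moment polynomial is therefore $O(\varepsilon/\sigma_\lambda)$ in $L^2$. Integrate over $t$ and condition on $(X,X')$. □

### A.2 Proof of Lemma 2

Rescale so that $\sigma_a=1$, and set $\eta=\sqrt{1-e^{-s}}$ and $\theta=\eta/\sqrt{1-\eta^2}$. We may assume $\eta\le M^{-3}$.

Define $V$ by $Y_a=Y_b+\eta V$. Under the true law, $V$ is standard Gaussian and independent of $Y_b$. Equation (1) becomes

$$V=-\eta(X-Y_a)-\sqrt{1-\eta^2}\,W.\tag{12}$$

Consequently,

$$w:=-\frac{V+\eta(m_a-Y_a)}{\sqrt{1-\eta^2}}=W+\theta(X-m_a).$$

Let $\nu$ be the conditional law of $X-m_a$ given $Y_a$. Comparing the two conditional densities of $w$ gives

$$\ell=\frac{\det(I+\theta^2\widehat\Gamma_a)^{-1/2}\exp\big(\frac12\theta^2w^\top\widehat\Gamma_a(I+\theta^2\widehat\Gamma_a)^{-1}w\big)}{\int\exp(\theta\,\xi\cdot w-\theta^2|\xi|^2/2)\,\nu(d\xi)}.\tag{13}$$

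**The truncation and part (a).** Call $y'$ *good* if $\mathbb E[e^{2|X-y'|}\mid Y_a=y']\le e^M$, and put

$$G=\{Y_a\text{ is good},\ |V|\le M\}.$$

By Markov's inequality, $Y_a$ is good except with probability $Ce^{-M}$. At a good point, $\mathbb P(|X-y'|>M+x\mid Y_a=y')\le e^{-2x}$, so

$$\mathbb E\big[|X-y'|^ke^{|X-y'|/M}\mid Y_a=y'\big]\le C_kM^k.\tag{14}$$

Given a good $Y_a$, equation (12) shows that $|V|>M$ has probability at most $Ce^{-M}$ under the true kernel. The same holds under the sampler's kernel. Indeed, $V$ is then Gaussian with mean $O(M^{-2})$ and covariance at most $2I$, because $\mathrm{tr}\,\widehat\Gamma_a\le\mathrm{tr}\,\Gamma_a\le CM^2$. Therefore

$$\mathbb P(G^c)+\mathbb E[\ell\mathbf 1_{G^c}]\le Ce^{-M}.$$

The true conditional Lebesgue density of $w$ is at most $(2\pi)^{-d/2}$. Thus $-\log\ell\le\frac12|w|^2+\frac12\theta^2\,\mathrm{tr}\,\Gamma_a$, which is bounded in $L^2$. This proves (a).

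**Taylor expansion.** Fix $(Y_b,V)=(y,v)$ in $G$. Keep the noise level $a$ fixed, and regard (13) as a function of $\eta'\in[0,\eta]$, with $Y_a$ replaced by $y+\eta'v$.

These points lie within $M^{-2}$ of the good point $y'=y+\eta v$. Their posteriors are tilts of the posterior at $y'$ by $e^{\alpha\cdot(x-y')}$, with $|\alpha|\le M^{-2}$. Along the segment, $m_a-y'=O(M)$, $w=O(M)$ and $\theta w=O(M^{-2})$.

It follows that every posterior integral arising from (13) or its derivatives has an integrand bounded by a polynomial in $M$ and $|x-y'|$, times $e^{|x-y'|/M}$. The normalizing integrals and the denominator of (13) are bounded below by Jensen's inequality. The exponent in the numerator is bounded. By (14), the derivatives up to order $2r+3$ are therefore $O(M^C)$. On $G$, we obtain

$$\ell=1+\sum_{n=2}^{2r+2}\eta^nq_n(Y_b,V)+O(M^C\eta^{2r+3}),\qquad|\ell-1|\le CM^Cs.\tag{15}$$

There is no linear term because $\nu$ is centered. Each $q_n(y,v)$ is a polynomial in $v$ whose coefficients are moment polynomials at level $a$, evaluated at $y$.

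**Part (b).** Choose $C_0$ so that $|\ell-1|\le1$ on $G$. There, $\ell^k\le1+k(\ell-1)+C_k(\ell-1)^2$. For good $Y_a$,

$$\mathbb E[(\ell-1)\mathbf 1_G\mid Y_a]\le1-\mathbb P(G\mid Y_a)\le Ce^{-M}.$$

For other $Y_a$, we have $\bar\ell=0$. This proves (b).

**Part (c).** Comparing Gaussian kernels gives $p_b\le e^{ds/2}p_\lambda$ for $\lambda\in[a,b]$. Moment polynomials at these levels therefore have bounded $L^k$ norms when evaluated at $Y_b$. Put $\bar q_n(y)=\mathbb E\,q_n(y,V)$. By (15) and Hölder's inequality,

$$\Big\|\mathbb E[\bar\ell\mid Y_b]-1-\sum_{n=2}^{2r+2}\eta^n\bar q_n(Y_b)\Big\|_k\le C_k\big(M^C\eta^{2r+3}+e^{-M/(2k)}\big).\tag{16}$$

We identify the coefficients by testing against $f\in C_c^\infty(\mathbb R^d)$. Both kernels have the form

$$Y_b=\big[Y_a+\eta^2(m_a-Y_a)+\eta\sqrt{1-\eta^2}\,W\big]+\eta^2\xi,$$

with $\xi$ independent of $W$ given $Y_a$. The two conditional laws of $\xi$ share their first $r$ moments, and their next moments differ by $\mathsf E_a$. Taylor expansion in $\eta^2\xi$ gives, as $\eta\to0$,

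$$\begin{aligned}\mathbb E[(\ell-1)f(Y_b)]&=\frac{\eta^{2r+2}}{(r+1)!}\,\mathbb E\langle\mathsf E_a,\nabla^{r+1}f(Y_a)\rangle+o(\eta^{2r+2})\\&=\eta^{2r+2}\int f\phi_ap_a+o(\eta^{2r+2}).\end{aligned}$$

Take $M=\log^2(1/\eta)$ in (a) and (16). The left side then also equals $\sum_n\eta^n\int f\bar q_np_b+o(\eta^{2r+2})$. The functions $\bar q_n$ do not depend on $\eta$ or $M$, and $p_b\to p_a$. Comparing successive orders shows that $\bar q_n=0$ for $n<2r+2$ and that $\bar q_{2r+2}=\phi_a$.

Finally, $\eta^2=s+O(s^2)$. Also $\|\phi_a(Y_b)-\phi_b(Y_b)\|_k\le C_ks$, since $\partial_\lambda\phi_\lambda$ is a moment polynomial. Substituting into (16) proves (c). □

### A.3 Proof of Proposition 2

For a finitely supported law $\nu$, put

$$J(\nu)=\Big\|\int_{\mathbb R}\Phi_{\nu,\lambda}\,d\lambda\Big\|_2^2=\iint_{\mathbb R^2} K_\nu .$$

The integral converges by Lemma 1, and $J$ is invariant under translation and rescaling.

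**From a finite law to a self-similar law.** Let $\nu=\sum_iw_i\delta_{x_i}$ have at least two atoms, which are $1$-separated and satisfy $|x_i|\le R$. Fix $\varepsilon\le1/4$. Choose ratios $\rho_i\in[\varepsilon/(4R),\varepsilon/(2R)]$ that satisfy the non-lattice condition.

Let $\mu$ be the invariant law of the maps $x\mapsto x_i+\rho_ix$ with weights $w_i$. It is supported in the ball of radius $2R$, so $\mu_i$ is supported within $\varepsilon$ of $x_i$. Thus $\mu$ is admissible, and $\bar l\le2\log(4R/\varepsilon)$.

Write $u=\min(a,b)$ and $v=|a-b|$. Proposition 1 and the two parts of Lemma 1 give, respectively, the three bounds in

$$|z(a,b)-K_\nu(a,b)|\le C\min\{e^{-v/2},\ e^{-\max(u,0)},\ \varepsilon e^{(u+v)/2}\}.$$

Their geometric mean with weights $\frac12,\frac14,\frac14$ is $\varepsilon^{1/4}e^{-(|u|+v)/8}$. By (9),

$$|2\bar l\,c_\mu-J(\nu)|\le C\varepsilon^{1/4}.\tag{17}$$

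**Positivity.** By (17) and $c_\star\ge c_\mu$, it suffices to find $\nu$ with $J(\nu)>0$.

Let $\mathbf e=d^{-1/2}(1,\dots,1)$, and put weights proportional to $e^{\pm h}$ on $\pm\mathbf e$. With $t=e^\lambda$, the posterior mean of $\mathbf e\cdot X$ is $\tanh U$, where $U=h+t\,\mathbf e\cdot Y_\lambda$. If $\gamma_t$ is the $\mathcal N(0,t)$ density, then $U$ has density

$$\frac{\cosh u}{\cosh h}\,e^{-t/2}\gamma_t(u-h).$$

Contracting $\mathsf E_\lambda$ with $\mathbf e$ in every index gives $-\vartheta\,t^{(r+1)/2}\tanh^{(r)}(U)$. Here $\vartheta=1-1/d$ for the diagonal sampler, and $\vartheta=1$ for the other two. Integrating by parts in (4),

$$\mathbb E[(\mathbf e\cdot X)\Phi_\lambda]=-\frac{\vartheta\,t^{r+1}}{(r+1)!}\,\mathbb Ef(U),\qquad f:=\tanh^{(r)}\tanh^{(r+1)}.$$

Differentiating the identity $\int_0^\infty e^{-\alpha t}\gamma_t(x)\,dt=e^{-\sqrt{2\alpha}|x|}/\sqrt{2\alpha}$ at $\alpha=1/2$ gives

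$$\int_0^\infty t^re^{-t/2}\gamma_t(x)\,dt=e^{-|x|}Q_r(|x|),\qquad Q_1(x)=x+1,\quad Q_2(x)=x^2+3x+3.$$

Hence $\mathbb E[(\mathbf e\cdot X)\int_{\mathbb R}\Phi_\lambda\,d\lambda]$ is a nonzero multiple of

$$I(h)=\int f(u)\cosh(u)\,e^{-|u-h|}Q_r(|u-h|)\,du.$$

We have $f(u)=O(e^{-4|u|})$ and $(e^u\cosh u)'=e^{2u}$. Dominated convergence and integration by parts give

$$\lim_{h\to\infty}h^{-r}e^hI(h)=\int f(u)\,e^u\cosh u\,du=-\frac12\int\big(\tanh^{(r)}u\big)^2e^{2u}\,du<0.$$

So $J(\nu)>0$ for large $h$, and therefore $c_\star>0$.

**Approaching the supremum.** Choose a law with $\|\int_0^N\Phi_\lambda\,d\lambda\|_2\ge\sqrt{F(N)}-1$. Partition $\mathbb R^d$ into cubes of side $N^9$. Averaging over shifts of the partition shows that, for some shift, $X$ and $Y_0$ lie in different cubes with probability $O(N^{-9})$.

For $\lambda\ge0$, the cube containing $X$ can be estimated at least as well from $Y_\lambda$. By Lemma 1(a), conditioning on the cube changes $\int_0^N\Phi_\lambda\,d\lambda$ by $o(1)$ in $L^2$. So for the conditional law on some cube, this integral has norm at least $\sqrt{F(N)}-2$.

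Round that law to a grid of mesh $e^{-N/2}$, and call the result $\nu$. By Lemma 1(b), rounding changes the norm by $O(1)$. By Lemma 1 again,

$$\int_N^\infty\|\Phi_{\nu,\lambda}\|_2\,d\lambda=O(1),\qquad\int_{-\infty}^0\|\Phi_{\nu,\lambda}\|_2\,d\lambda=O(\log N).$$

Thus $J(\nu)\ge(2c_\star-o(1))N$. After translation and rescaling, $\nu$ is $1$-separated with $R=O(N^9e^{N/2})$. Applying (17) with $\varepsilon=1/4$ gives $\bar l\le N+O(\log N)$ and $c_\mu\ge c_\star-o(1)$. Rescaling $\mu$ into the unit ball does not change $c_\mu$. □

### A.4 Proof of Lemma 4

We place the data on the line $\mathbb R\mathbf e$ and project both chains onto this line. Projection can only decrease KL.

Choose units in which the noise variance ranges over $[e^{-1},1]$ for $\lambda\in[u,u+1]$. Let $\tau_j$ be the noise variance at $\lambda_j$ in these units, and put $v_j=\tau_{j-1}-\tau_j$. The long step $j_*$ satisfies $\tau_{j_*-1}\in[e^{-1},1]$ and $v_{j_*}\ge c\delta$.

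**Order $r=1$.** Take $\mathcal N(0,1)$ data. Both projected chains are centered Gaussian, with the same regression coefficients $(1+\tau_j)/(1+\tau_{j-1})$. At step $j$, the sampler's conditional variance is smaller than the true one by

$$\vartheta\,(1-e^{-s_j})^2\,\frac{\tau_{j-1}}{1+\tau_{j-1}}\ge0,$$

with $\vartheta$ as in Appendix A.3. The coefficients after step $j_*$ have product at least $1/2$. The final variance is therefore too small by at least $c\delta^2$, while its true value is at most $2$. Hence $D\ge c\delta^4$.

**Order $r=2$.** First use the periodic density $1+\epsilon\cos x$, with $\epsilon$ small, and view both chains modulo $2\pi$. The density at level $j$ is proportional to $1+A_j\cos y$, where $A_j=\epsilon e^{-\tau_j/2}$.

At step $j$, write $v=v_j$, $A=A_{j-1}$ and $g(y)=\log(1+A\cos y)$. By Tweedie's formulas, the sampler's kernel is $\mathcal N(y+vg'(y),\,v+v^2g''(y))$. Thus, for $n=1,2$,

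$$\mathbb E[e^{in\widetilde Y_j}\mid\widetilde Y_{j-1}=y]=e^{iny-n^2v/2}\exp\big(invg'(y)-\tfrac12n^2v^2g''(y)\big).\tag{18}$$

Put $b_j=v_j(1+v_j)A_{j-1}$. Since $v_j\le\tau_{j-1}$,

$$\sum_jb_j\le C\epsilon\sum_jv_je^{-\tau_{j-1}/4}\le C\epsilon.$$

The last exponential in (18) is $1+O(b_j)$. The second Fourier coefficient starts at zero, so $|\mathbb Ee^{2i\widetilde Y_j}|\le C\epsilon$ for every $j$. In particular, $\mathbb E\sin^2\widetilde Y_j$ and $\mathbb E\cos^2\widetilde Y_j$ both equal $\frac12+O(\epsilon)$.

For $n=1$, the real part of (18) is

$$e^{-v/2}\big(\cos y+vA\sin^2y+\tfrac12v^2A\cos^2y\big)+O(\epsilon b_j).$$

Writing $\tilde a_j=\mathbb E\cos\widetilde Y_j$, we obtain

$$\tilde a_j=e^{-v/2}\Big(\tilde a_{j-1}+\frac A2\Big(v+\frac{v^2}2\Big)\Big)+O(\epsilon b_j).$$

The true value $a_j=A_j/2$ satisfies

$$a_j=e^{-v/2}\Big(a_{j-1}+\frac A2(e^v-1)\Big).$$

Since $e^v-1-v-v^2/2\ge v^3/6$, the leading errors of all steps have the same sign. Keep only that of step $j_*$, whose total damping factor is at least $e^{-1/2}$. This gives

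$$a_T-\tilde a_T\ge c\epsilon\delta^3-C\epsilon^2.$$

Taking $\epsilon$ to be a small multiple of $\delta^3$ gives $a_T-\tilde a_T\ge c\delta^6$.

To obtain a probability law, restrict the periodic density to $[-R,R]$ and normalize. Let $R\to\infty$ with $T$ and $\Lambda$ fixed. With probability tending to one, the initial point lies in $[-R+2\sqrt R,\,R-2\sqrt R]$. On $[-R+\sqrt R,\,R-\sqrt R]$, the posterior means and variances approach the periodic ones, uniformly in position and noise level. Therefore both expectations of the cosine converge to their periodic values, uniformly over the compact set of schedules. For large $R$, Pinsker's inequality gives $D\ge c\delta^{12}$. □

### A.5 Proof of Lemma 5

Let $\pi$ put weight $w_i>0$ on $\mu_i$, for $i=1,\dots,n$. Let $\mu^R$ be the mixture, with these weights, of the laws $\mu_i$ translated by $iR\mathbf e$.

Suppose the conclusion fails. Then there are $R_k\to\infty$ and schedules $\boldsymbol\lambda^k$ with $D(\mu^{R_k},\boldsymbol\lambda^k)\le g(\boldsymbol\lambda^k)$. Zero increments are allowed, so the set of schedules is compact. We may assume $\boldsymbol\lambda^k\to\boldsymbol\lambda$.

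Recenter at $iR_k\mathbf e$. By dominated convergence in (3), the posterior mean and covariance for $\mu^{R_k}$ converge to those for $\mu_i$, locally uniformly in position and noise level. Each sampler step is a continuous function of these quantities, the state, the two noise levels, and the Gaussian draws.

Map a point $y$ to the pair $(i,\,y-iR_k\mathbf e)$, where $iR_k\mathbf e$ is the nearest center. By induction over the $T$ steps, the images of the target law and the output law converge weakly to

$$\sum_iw_i\,\delta_i\otimes P^{\mu_i}_\Lambda\qquad\text{and}\qquad\sum_iw_i\,\delta_i\otimes\widetilde P_\Lambda^{\mu_i,\boldsymbol\lambda}.$$

Data processing and the joint weak lower semicontinuity of KL give

$$\sum_iw_iD(\mu_i,\boldsymbol\lambda)\le\liminf_{k\to\infty}D(\mu^{R_k},\boldsymbol\lambda^k)\le g(\boldsymbol\lambda),$$

which contradicts the hypothesis. □
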